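# ROUNDS VERSUS BITS FOR DECENTRALIZED TYLER ESTIMATION IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the communication needed to compute Tyler's M-estimator over a network depends on the target accuracy $\varepsilon$. A recent decentralized majorization–minimization method (D-MM) uses $O(\log^2(1/\varepsilon))$ rounds. We fix the dimension $d\ge2$, assume known bounds on the conditioning of the pooled data, and allow arbitrary messages and local computation. For two nodes that exchange messages $r$ times, the optimal total number of bits is
$$\Theta\Big(\big(\log\tfrac1\varepsilon\big)^{1/(1-(1-1/d)^r)}\Big),$$
with constants independent of $r$. The upper bound is deterministic. The lower bound holds for randomized protocols once the sample size exceeds a constant times $\log^{2d-2}(1/\varepsilon)$. In the same setting, on a fixed graph of diameter $D$ whose links carry $\Theta(\log(1/\varepsilon))$ bits per round, the optimal number of rounds is
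$$(1+o(1))\,\frac{D\,\log\log\log(1/\varepsilon)}{\log(d/(d-1))}.$$
A three-point example shows that no consensus schedule brings D-MM itself below order $\log^2(1/\varepsilon)$.

## 1 INTRODUCTION

Tyler's M-estimator describes the shape of a multivariate sample using only the directions of the observations, so it is insensitive to heavy radial tails (Tyler, 1987). For nonzero $x_1,\dots,x_N\in\mathbb R^d$, it is the positive definite, determinant-one solution of
$$\Sigma=\frac dN\sum_{s=1}^N\frac{x_sx_s^\top}{x_s^\top\Sigma^{-1}x_s}.\tag{1}$$

When the sample is spread over a network, a single node may hold too few observations to have an estimator of its own. Anonymous (2027) handles this with D-MM, which approximates the sum in (1) by increasingly accurate neighbor averaging. On a fixed instance, D-MM reaches accuracy $\varepsilon$ in $O(L^2)$ rounds, where throughout
$$L:=\log(1/\varepsilon).$$

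We ask how far this bound can be lowered by any protocol. Two common ways of proving lower bounds are unavailable. Chain constructions need a dimension that grows with the number of rounds. Constructions that hide independent perturbations in separate regions are ruled out because the Tyler objective is real analytic.

Analyticity helps the nodes considerably. Their data enter through a measure on a $(d-1)$-dimensional sphere, so a Taylor model of degree $p$ has only $O(p^{d-1})$ free coefficients, even though the unknown has $d(d+1)/2-1$ parameters. If $\ell$ digits of the estimator are known, such a model yields about $p\ell$ digits and costs about $p^d\ell$ bits. An exchange of $B\ge\ell$ bits therefore achieves, up to constants,
$$\ell\ \longmapsto\ B^{1/d}\,\ell^{\,1-1/d}.\tag{2}$$
Our main result is that no protocol improves on the iterates of (2) by more than a constant factor. In fixed dimension and under fixed conditioning bounds, we prove the following.

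(i) **A tight trade-off between interaction and bits.** With $r$ exchanges, two nodes need $\Theta(L^{\gamma_r})$ bits, where $\gamma_r=1/(1-(1-1/d)^r)$. The lower bound covers all randomized protocols and every sample size $N\ge CL^{2d-2}$. In particular, one-shot aggregation costs $\Theta(L^d)$ bits.

(ii) **The optimal number of rounds on every fixed graph.** Suppose a link carries $\Theta(L)$ bits per round, the size of one scatter matrix at the target precision. For the same sample sizes, the optimal number of rounds is triple-logarithmic in $1/\varepsilon$, and we find its leading constant.

(iii) **Tightness of the D-MM bound.** On three points in the plane, D-MM needs $\Omega(L^2)$ rounds under every schedule. The improvement in (ii) thus requires a different method.

## 2 RELATED WORK

**Computing Tyler's estimator.** Franks & Moitra (2020), Lau & Ramachandran (2025), and Cederberg (2026) analyze the centralized fixed-point iteration. Anonymous (2027) treats the decentralized problem by nested consensus, in the spirit of Berahas et al. (2019). We take from Anonymous (2027) the pooled formulation and the two quantities that control conditioning: Hilbert distance and geodesic curvature. We know of no earlier communication lower bound for this estimator.

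**Communication lower bounds.** The multi-round bounds of Arjevani & Shamir (2015) and Scaman et al. (2017) restrict the form of the algorithm and use high-dimensional objectives. Tsitsiklis & Luo (1987), Korhonen & Alistarh (2021), and Ghadiri et al. (2024) allow arbitrary messages. For a fixed dimension and number of nodes, their lower bounds are at most linear in the number of digits. Assadi et al. (2019) trade rounds against bits for low-dimensional linear programming, in terms of the number of constraints. Our trade-off concerns the precision of a well-conditioned analytic problem. It is superlinear in $L$ for each fixed $r$ and tight for all $r$.

**Polynomial summaries and analytic functions.** Sending moments to reconstruct a polynomial approximation of a likelihood is the idea behind PASS-GLM (Huggins et al., 2017). Our protocol repeats this step with recentering and a tuned degree. The exponent $\gamma_1=d$ agrees with the metric entropy of analytic functions in $d-1$ variables (Kolmogorov & Tikhomirov, 1959), although that entropy alone does not bound the cost of finding a minimizer. Lemma C.1 combines two classical tools: Remez-type estimates for analytic functions (see Nazarov et al., 2003) and doubly orthogonal bases (see Zakharyuta, 1976). We obtain finite datasets from the design theorem of Kane (2015).

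## 3 PROBLEM FORMULATION AND MOMENT EXCHANGE

### 3.1 Pooled Tyler estimation

Let $\mathcal M$ be the set of positive definite $d\times d$ matrices of determinant one. Equation (1) characterizes the minimizers over $\mathcal M$ of the scale-invariant function
$$G(\Sigma)=\log\det\Sigma+\frac dN\sum_{s=1}^N\log(x_s^\top\Sigma^{-1}x_s).$$
Hilbert's distance $d_{\rm H}(\Sigma,\Sigma')$ is the logarithm of the condition number of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. For traceless symmetric $U$, the geodesic curvature of $G$ is
$$\mathcal V_\Sigma(U)=\frac{\mathrm d^2}{\mathrm dt^2}\Big|_{t=0}G(\Sigma^{1/2}e^{tU}\Sigma^{1/2}).$$
It is nonnegative, so every critical point of $G$ is a minimizer. Fix $d\ge2$, $R>0$ and $0<\mu<d/(d+2)$.

**Assumption 1 (Pooled data).** $G$ has a minimizer $\Sigma^\star\in\mathcal M$ with $d_{\rm H}(I,\Sigma^\star)\le R$ and $\mathcal V_{\Sigma^\star}(U)\ge\mu\|U\|_F^2$ for all traceless symmetric $U$.

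The value $d/(d+2)$ is the curvature of the uniform distribution on the sphere. Every dataset meeting the strict occupancy condition of Anonymous (2027) satisfies Assumption 1 for some $R$ and $\mu$. Nothing is assumed about the data of individual nodes.

For $\Sigma\in\mathcal M$ and $h=d_{\rm H}(\Sigma,\Sigma^\star)$, Appendix A shows that
$$\tfrac\mu2\,(h-1+e^{-h})\le G(\Sigma)-G(\Sigma^\star)\le\tfrac d8\,h^2.\tag{3}$$
Hence $\Sigma^\star$ is unique. Measuring accuracy by the objective gap instead of $d_{\rm H}$ changes $L$ only by a bounded factor.

### 3.2 Network model

**Assumption 2 (Network).** The observations are partitioned among the $m\ge2$ nodes of a connected graph of diameter $D$, and a node may hold none. The nodes know the graph and $d,R,\mu,N,\varepsilon$. In each synchronous round, every node sends $b$ bits to each neighbor.

Local computation is unrestricted, and the nodes may share random coins. A protocol is *$\varepsilon$-accurate* if, on every input satisfying Assumption 1, each node outputs with probability at least $2/3$ a matrix $\widehat\Sigma\in\mathcal M$ with $d_{\rm H}(\widehat\Sigma,\Sigma^\star)\le\varepsilon$. Let $\mathsf T(\varepsilon,b,N)$ be the least number of rounds of such a protocol.

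We also consider two nodes without a bandwidth limit. In an *exchange*, both send a message simultaneously. As usual, the possible messages are prefix-free given the coins and the earlier messages. Let $\mathsf B_r(\varepsilon,N)$ be the least worst-case total number of bits of an $\varepsilon$-accurate protocol with at most $r$ exchanges.

### 3.3 Moment exchange

The protocol works in stages. At the start of a stage, all nodes hold the same $\bar\Sigma\in\mathcal M$ and a level $\ell\ge1$ such that
$$\Sigma^\star\in\mathcal K:=\{\Sigma\in\mathcal M:d_{\rm H}(\bar\Sigma,\Sigma)\le Re^{1-\ell}\}.$$
Initially $\bar\Sigma=I$ and $\ell=1$. Given a degree $p$ and a tolerance $\delta$, a stage has three steps.

*Whitening.* Each node computes $u_s=\bar\Sigma^{-1/2}x_s/\|\bar\Sigma^{-1/2}x_s\|$ for its observations.

*Broadcast.* For each multi-index $\beta$ with $|\beta|=2p$, each node announces its part of $N^{-1}\sum_su_s^\beta$ to within $\delta$. The sums of the announced values define a linear functional $\widehat{\mathbb E}$ on homogeneous polynomials of degree $2p$.

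*Update.* For $\Sigma\in\mathcal K$, let $P$ be the multiple of $\bar\Sigma^{1/2}\Sigma^{-1}\bar\Sigma^{1/2}$ with largest eigenvalue one. Each node replaces $\bar\Sigma$ by the lexicographically first minimizer over $\mathcal K$ of
$$\widehat G(\Sigma)=-\log\det P-d\sum_{k=1}^p\frac1k\,\widehat{\mathbb E}\Big[\big(u^\top(I-P)u\big)^k(u^\top u)^{p-k}\Big].\tag{4}$$

For $p=1$, the message is the local weighted scatter of D-MM in whitened coordinates. Appendix A specifies $p$, $\delta$ and the sequence of levels.

## 4 COMMUNICATION ANALYSIS

Write
$$\vartheta:=1-\frac1d,\qquad\gamma_r:=\frac1{1-\vartheta^r}\quad(r\ge1),\qquad\gamma_0:=\infty.$$

### 4.1 Bits under limited interaction

**Theorem 4.1 (Optimal trade-off).** *There are $c,C,\varepsilon_0>0$, depending only on $d,R,\mu$, such that for all $\varepsilon\le\varepsilon_0$, all $r\ge1$ and all $N\ge CL^{2d-2}$,*
$$c\,L^{\gamma_r}\le\mathsf B_r(\varepsilon,N)\le C\,L^{\gamma_r}.$$
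*Moment exchange attains the upper bound deterministically and for every $N$.*

For $d=2$ the exponents are $2,\frac43,\frac87,\dots$, and for $d=3$ they are $3,\frac95,\frac{27}{19},\dots$. Some growth of $N$ is needed for the lower bound, since a small sample can simply be transmitted.

The proof, in Appendices B–D, gives each node a random perturbation of the uniform distribution. Call a location *exposed* if the transcript reveals a node's gradient there to many digits. We show that the exposed locations form a set of very small volume, with a failure probability small enough for a union bound over all transcripts. A node that does not yet know the estimator accurately is unlikely to make this set contain it. The other node then also remains uncertain about the estimator, and the argument repeats with the recursion (2).

### 4.2 Rounds under limited bandwidth

**Theorem 4.2 (General networks).** *Under Assumptions 1–2, there are $c,C,\varepsilon_0>0$, depending only on $d,R,\mu$ and the graph, such that the following hold for $\varepsilon\le\varepsilon_0$ and $\mathsf T=\mathsf T(\varepsilon,b,N)$.*

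*(a) For every $r\ge1$, $\mathsf T\le rD+CL^{\gamma_r}/b$. If $b\ge CL^{\gamma_r}$, then $\mathsf T\le rD$.*

*(b) If $N\ge CL^{2d-2}$, then $\mathsf T\ge D$ and $b\,\mathsf T\ge cL^{\gamma_{\lfloor\mathsf T/D\rfloor}}$.*

**Corollary 4.3 (Optimal number of rounds).** *Fix $d,R,\mu$ and the graph, and let $\varepsilon\to0$ with $N\ge CL^{2d-2}$. If $b=\Theta(L)$, then*
$$\mathsf T=(1+o(1))\,\frac{D\,\log\log\log(1/\varepsilon)}{\log(d/(d-1))}.$$
*If $b=\Theta(L^\gamma)$ for a fixed $\gamma\in(\gamma_r,\gamma_{r-1})$, then $\mathsf T=rD$ for all sufficiently small $\varepsilon$.*

Both results are proved in Appendix E. The graph enters the leading term only through its diameter.

### 4.3 Consensus schedules for D-MM

Let $H_j(\Sigma)$ be node $j$'s part of the right side of (1). Given a mixing matrix $W$, iteration $k$ of D-MM spends $q_k\ge1$ rounds. It takes $\Sigma_i^{k+1}\in\mathcal M$ proportional to $\sum_j(W^{q_k})_{ij}H_j(\Sigma_j^k)$.

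**Proposition 4.4 (No schedule improves the order).** *Let node 1 hold $(1,0)^\top$ and node 2 hold $(1,\pm\sqrt3)^\top$, so that $\Sigma^\star=I$. For $0<\rho<1$, take*
$$W=\frac12\begin{pmatrix}1+\rho&1-\rho\\1-\rho&1+\rho\end{pmatrix},\qquad\Sigma_1^0=\Sigma_2^0=\operatorname{diag}(e^{2/3},e^{-2/3}).$$
*For any schedule, if $\max_id_{\rm H}(\Sigma_i^K,I)\le\varepsilon<1/3$, then*
$$\sum_{k<K}q_k\ge\frac{\log^2(1/(3\varepsilon))}{2\log2\,\log(1/\rho)}.$$

The proof is in Appendix F.

## 5 CONCLUSION

The $O(\log^2(1/\varepsilon))$ guarantee is tight for D-MM. For fixed dimension, conditioning and graph, and enough observations, the best protocol with matrix-sized messages takes $\Theta(\log\log\log(1/\varepsilon))$ rounds. These results concern the dependence on accuracy. The constants of moment exchange grow quickly with $d$, and it uses relaying, known conditioning bounds and unrestricted local computation. The optimal joint dependence on $d$, $\mu$ and $\varepsilon$ remains open.

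## A THE UPPER BOUND

In Appendices A–E, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d,R,\mu$, and on the graph when there is one.

**Proof of (3).** Write $\Sigma=\Sigma^{\star1/2}e^U\Sigma^{\star1/2}$ and $g(t)=G(\Sigma^{\star1/2}e^{tU}\Sigma^{\star1/2})$. The matrix $U$ is traceless and its extreme eigenvalues differ by $h$, so $\|U\|_F^2\ge h^2/2$.

Up to a constant, $g(t)=\frac dN\sum_s\log(v_s^\top e^{-tU}v_s)$ for unit vectors $v_s$. Each logarithm is the cumulant generating function of a variable supported in an interval of length $h$. Hence $0\le g''\le dh^2/4$ and $|g'''|\le hg''$, which gives $g''(t)\ge\frac12\mu h^2e^{-ht}$ for $t\ge0$. Since $g'(0)=0$, integrating twice proves (3). ∎

**Lemma A.1 (One stage).** *For $1\le\ell\le\ell'$, one stage passes from level $\ell$ to level $\ell'$ with at most $C\ell'^{\,d}/\ell^{d-1}$ bits announced by each node.*

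*Proof.* On $\mathcal K$ we have $0\preceq I-P\preceq\omega I$, where
$$\omega=1-\exp(-Re^{1-\ell})\le\min\{1-e^{-R},Re^{1-\ell}\}\le e^{-c_0\ell}$$
for some $c_0=c_0(R)>0$. Up to an additive constant independent of $\Sigma$,
$$G(\Sigma)=-\log\det P+\frac dN\sum_s\log\big(1-u_s^\top(I-P)u_s\big).$$
Truncating the logarithmic series after $p$ terms costs at most $de^R\omega^p$. The absolute values of the coefficients of each quadratic form in (4) sum to at most $d^2$, so rounding costs at most $mp\,d^{2p+1}\delta$.

Take $\delta=e^{-c_0p\ell}/(mp\,d^{2p})$. Then $\widehat G$ differs from $G$ on $\mathcal K$ by a constant plus an error of at most $Ce^{-c_0p\ell}$. Its minimizer therefore has objective gap at most $Ce^{-c_0p\ell}$. It also lies within $2R$ of $\Sigma^\star$, so (3) bounds its distance to $\Sigma^\star$ by $Ce^{-c_0p\ell/2}$. This is at most $Re^{1-\ell'}$ for $p=\lceil C'\ell'/\ell\rceil$ with $C'$ large.

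Each node announces $\binom{2p+d-1}{d-1}=O(p^{d-1})$ numbers in $[-1,1]$, with $O(p\ell)$ bits each. ∎

**Proof of the upper bound in Theorem 4.1.** Put $B=(1+\log(R/\varepsilon))^{\gamma_r}$ and
$$\ell_j=\max\{1,\,2^{j-r}B^{1-\vartheta^j}\},\qquad0\le j\le r.$$
These levels are nondecreasing, $\ell_0=1$, and $Re^{1-\ell_r}=\varepsilon$. Skip stage $j$ if $\ell_j=1$. Otherwise, the identity $d\vartheta^j=(d-1)\vartheta^{j-1}$ gives
$$\ell_j^d/\ell_{j-1}^{d-1}\le2^{j-r+d-1}B.$$
Summing over $j$ bounds the total by $C2^dB$. Since $\gamma_r\le d$, this is $O(L^{\gamma_r})$ uniformly in $r$. ∎

## B THE HARD INSTANCES

Let $n=d-1$ and $Q=[-1,1]^n$. Write $|S|$ for Lebesgue measure and $\sigma$ for the uniform probability measure on the unit sphere of $\mathbb R^d$.

**Coordinates.** For traceless symmetric $X$ with $\|X\|_F\le1/2$, let $\Sigma(X)\in\mathcal M$ be proportional to $(I+X)^{-1}$. For a probability measure $\nu$ on the sphere, put
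$$\Phi_\nu(X)=-\log\det(I+X)+d\int\log(1+u^\top Xu)\,\mathrm d\nu(u).$$
When $\nu$ is the empirical measure of unit observations, this equals $G(\Sigma(X))$.

We have $\int u^\top Xu\,\mathrm d\sigma=0$ and $\int(u^\top Xu)^2\mathrm d\sigma=2\|X\|_F^2/(d(d+2))$. Thus $0$ is a critical point of $\Phi_\sigma$, with Hessian $d/(d+2)\ge1/2$ times the identity. Fix a closed Frobenius ball $\mathcal N$ about $0$, of radius at most $1/2$, on which $\Phi_\sigma$ is $\frac13$-strongly convex.

For a small constant $0<\tau\le1/(100d^2)$, set
$$X(z)=\tau\operatorname{diag}\Big(z_1,\dots,z_n,-\sum_iz_i\Big),\qquad y_i=u_i^2-u_d^2\quad(1\le i\le n).$$
Then $u^\top X(z)u=\tau\langle z,y\rangle$. We require $X(Q)\subset\mathcal N$ and write $g(z)=\Phi_\sigma(X(z))$.

**Perturbations.** Under $\sigma$, the vector $y$ is an affine image of a Dirichlet vector. Its density $w$ is continuous and positive on some cube $[-y_0,y_0]^n$. Let $P_k$ be the Legendre polynomials. For a multi-index $\alpha\ne0$, define
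$$\psi_\alpha(u)=c_\alpha\frac{\mathbf 1\{\|y\|_\infty\le y_0\}}{w(y)}\prod_{i=1}^nP_{\alpha_i}(y_i/y_0),\qquad\phi_\alpha(z)=d\int\log(1+\tau\langle z,y\rangle)\,\psi_\alpha\,\mathrm d\sigma.$$

By orthogonality, $\int y^\beta\psi_\alpha\,\mathrm d\sigma=0$ unless $\beta\ge\alpha$ componentwise. In particular $\int\psi_\alpha\,\mathrm d\sigma=0$. For $k=|\beta|\ge1$, the coefficient of $z^\beta$ in $\phi_\alpha$ is
$$(-1)^{k-1}\frac{d\,\tau^k}{k}\binom k\beta\int y^\beta\psi_\alpha\,\mathrm d\sigma.$$
Moreover $|P_k|\le1$ on $[-1,1]$, and $\int_{-1}^1t^kP_k(t)\,\mathrm dt=2^{k+1}k!^2/(2k+1)!\ge4^{-k}$. We can therefore choose $c_\alpha$ so that, for a constant $A\ge1$,
$$\phi_\alpha(z)=z^\alpha+(\text{terms of higher total degree}),\qquad\|\psi_\alpha\|_\infty\le A^{|\alpha|}.\tag{5}$$

Each $\phi_\alpha$ is holomorphic on $\{z\in\mathbb C^n:\|z\|_\infty<50d\}$, with first derivatives bounded there by $CA^{|\alpha|}$. For $|\alpha|=1$, $c_\alpha$ is a fixed multiple of $1/\tau$. The gradients of these $n$ functions thus form a matrix $I+O(\tau)$ on $Q$. We fix $\tau$ so that its determinant is at least $1/2$.

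**The prior.** Let $0<\eta\le1/6$ be a small constant. Draw $a=(a_\alpha)_{\alpha\ne0}$ with independent coordinates, where $a_\alpha$ is uniform on the interval $|a_\alpha|\le\eta2^{-n}(2A)^{-|\alpha|}$. Put
$$h_a=\sum_\alpha a_\alpha\psi_\alpha,\qquad f_a=\sum_\alpha a_\alpha\phi_\alpha.$$
Then $\|h_a\|_\infty\le\eta$, so the maps $\nabla f_a$ are uniformly Lipschitz on $Q$. Conditioning on the coordinates with $|\alpha|>1$ shows that
$$\text{for every }z\in Q,\ \nabla f_a(z)\text{ has a density bounded by }C.\tag{6}$$

**Lemma B.1 (Finite datasets).** *Let $\eta$ and $\varepsilon$ be small enough, and let $N\ge CL^{2d-2}$. One can assign a dataset for node 1 to each $a$, and a dataset for node 2 to each $a'$, by finitely valued Borel maps, so that the following hold.*

*(a) The pooled data have $N$ observations and satisfy Assumption 1.*

*(b) There is a continuous map $z^\star=z^\star(a,a')\in Q$ with $\nabla f_a(z^\star)+\nabla f_{a'}(z^\star)+\nabla g(z^\star)=0$.*

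*(c) Each $\widehat\Sigma\in\mathcal M$ determines a closed subset of $Q$, of measure at most $C\varepsilon^n$, that contains $z^\star$ whenever $d_{\rm H}(\widehat\Sigma,\Sigma^\star)\le\varepsilon$.*

*Proof.* Let $\nu=(1+h_a+h_{a'})\sigma$. Then $\|\Phi_\nu-\Phi_\sigma\|_{C^2(\mathcal N)}\le C\eta$. For small $\eta$, $\Phi_\nu$ is $\frac14$-strongly convex on $\mathcal N$ and has a unique critical point there. This point has norm $O(\eta)$ and depends continuously on $(a,a')$. Since $\nu$ is invariant under sign changes of coordinates, uniqueness forces the point to be diagonal. For small $\eta$ it equals $X(z^\star)$ with $z^\star\in Q$. As $\Phi_\nu(X(z))=g(z)+f_a(z)+f_{a'}(z)$, this proves (b).

To discretize, we use the following result (Kane, 2015, Theorem 4). Consider a Borel probability measure on a path-connected space, and a space $V$ of bounded continuous mean-zero functions with $0<\dim V<\infty$. Suppose $\sup f\le K|\inf f|$ for all $f\in V$. Then, for every integer $N'>(\dim V-1)(K+1)$, there is a list of $N'$ points over which every $f\in V$ sums to zero.

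Let $k=\lceil2L\rceil$, and let $\mathcal P$ be the space of homogeneous polynomials of degree $2k$ on the sphere. It contains the even polynomials of lower degree and has dimension $J=O(L^{d-1})$. By rotation invariance, its reproducing kernel in $L^2(\sigma)$ equals $J$ on the diagonal. Hence $\|f\|_\infty^2\le J\|f\|_{L^2(\sigma)}^2$, and so $\|f\|_\infty\le J\|f\|_{L^1(\sigma)}$.

Now let $\nu'\ge\sigma/2$ be a probability measure. If $f\in\mathcal P$ has $\nu'$-mean zero, then
$$\|f\|_{L^1(\sigma)}\le2\|f\|_{L^1(\nu')}\le4|\inf f|.$$
Kane's theorem applies with $K=4J$. For every $N'\ge4J^2$, some $N'$ points have the same averages on $\mathcal P$ as $\nu'$.

The family $\{h_a\}$ is totally bounded in the supremum norm. Partition the parameter space into finitely many Borel cells on which $h_a$ varies by at most $\varepsilon$, and choose a representative of each. Let $N_1=\lfloor N/2\rfloor$ and $N_2=\lceil N/2\rceil$. If the parameter of node $i$ has representative $\bar a$, give it $N_i$ points matching $(1+(N/N_i)h_{\bar a})\sigma$ on $\mathcal P$. This measure is at least $\sigma/2$, because $N/N_i\le3$.

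Let $\hat\nu$ be the pooled empirical measure. On $\mathcal N$ we have $|u^\top Xu|\le1/2$, so the tail of the logarithmic series after $k$ terms has $C^2$ norm $O(k2^{-k})=O(\varepsilon)$. Therefore
$$\|\Phi_{\hat\nu}-\Phi_\nu\|_{C^2(\mathcal N)}\le C\varepsilon.$$
By strong convexity, $\Phi_{\hat\nu}$ has a critical point within $C\varepsilon$ of $X(z^\star)$, and this point gives a minimizer $\Sigma^\star$.

As $\eta,\varepsilon\to0$, the critical point tends to $0$ and the Hessian there tends to $\nabla^2\Phi_\sigma(0)$, uniformly in $(a,a')$. At a critical point, second derivatives along curves are determined by the Hessian. So $\Sigma^\star\to I$ and $\mathcal V_{\Sigma^\star}(U)\to d/(d+2)$ uniformly over $\|U\|_F=1$. This proves (a).

For (c), take the set $\{z\in Q:d_{\rm H}(\widehat\Sigma,\Sigma(X(z)))\le C\varepsilon\}$. The diagonal matrices $I+X(z)$ and $I+X(z')$ have equal traces, so their largest entrywise ratio is at least one and their smallest is at most one. Thus $d_{\rm H}(\Sigma(X(z)),\Sigma(X(z')))\ge c\|z-z'\|$, and the set has diameter $O(\varepsilon)$. ∎

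## C RANDOM GRADIENTS AVOID THIN SETS

We use the minimum modulus theorem (Levin, 1964, Chapter I, Theorem 11). Let $\chi$ be holomorphic on $|t|\le2et_0$ with $\chi(0)=1$, and let $0<\delta\le1$. In the disc $|t|\le t_0$, outside discs whose radii sum to at most $4\delta t_0$,
$$\log|\chi(t)|\ge-\Big(2+\log\frac{3e}{2\delta}\Big)\log\max_{|t'|\le2et_0}|\chi(t')|.$$
If instead $|\chi|\le1$ and $\chi(0)\neq0$, applying this to $\chi/\chi(0)$ gives
$$|\chi(t)|\ge|\chi(0)|^{5+\log(1/\delta)}\quad\text{on }[-t_0,t_0],\text{ outside a set of length at most }8\delta t_0.\tag{7}$$

Let $\mathcal H_M$ be the Hilbert space of power series in $nM$ variables with norm $\|F\|^2=\sum_\beta|F_\beta|^2(24d)^{2|\beta|}$. It is the $M$-th tensor power of $\mathcal H_1$. The norm is at most the supremum of $|F|$ on the polydisc of radius $24d$.

**Lemma C.1 (Remez inequality on product sets).** *Let $\lambda\ge1$, and let $S\subset Q$ be Borel with $|S|\ge e^{-\lambda}$. For all $M\ge1$, $\mathbf z\in Q^M$ and $F\in\mathcal H_M$ with $\|F\|\le1$,*
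$$|F(\mathbf z)|^2\le C^M\Big(\int_{S^M}|F|^2\Big)^{c/\lambda}.$$

*Proof.* First let $M=1$. By Cauchy–Schwarz, $f=2^{-n}F$ satisfies $|f|\le1$ on the polydisc of radius $12d$. Fix $z\in Q$ with $f(z)\ne0$. Apply (7), with $t_0=2\sqrt n$, to $t\mapsto f(z+tv)$ for each real unit vector $v$. Integration in polar coordinates shows that $|f|\ge|f(z)|^{5+\log(1/\delta)}$ on $Q$ outside a set of measure $C\delta$.

Choose $\delta=e^{-\lambda}/(2C)$. Then $\int_S|f|^2\ge\frac12e^{-\lambda}|f(z)|^{C_1\lambda}$ for a constant $C_1\ge2$. With $\theta=2/(C_1\lambda)\le1$, we obtain
$$|F(z)|^2\le C_2\Big(\int_S|F|^2\Big)^\theta\qquad(z\in Q,\ \|F\|\le1).\tag{8}$$

The form $\int_S|F|^2$ defines a positive, injective, trace-class operator on $\mathcal H_1$. Let $(e_i)$ be an orthonormal eigenbasis, with eigenvalues $0<t_i\le8^n$. For integers $k\ge-2n$, put $I_k=\{i:4^{-k-1}<t_i^\theta\le4^{-k}\}$. Applying (8) to unit vectors in the span of $\{e_i:i\in I_k\}$ gives $\sum_{i\in I_k}|e_i(z)|^2\le C_24^{-k}$. Hence
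$$\sum_i|e_i(z)|^2\,t_i^{-\theta/2}\le\sum_{k\ge-2n}C_24^{-k}2^{k+1}=:C_3.$$

For general $M$, write $F=\sum_{\mathbf i}c_{\mathbf i}\,e_{i_1}\otimes\dots\otimes e_{i_M}$ and $t_{\mathbf i}=t_{i_1}\cdots t_{i_M}$. Cauchy–Schwarz, followed by Hölder's inequality with $\sum|c_{\mathbf i}|^2\le1$, yields
$$|F(\mathbf z)|^2\le C_3^M\sum_{\mathbf i}|c_{\mathbf i}|^2t_{\mathbf i}^{\theta/2}\le C_3^M\Big(\sum_{\mathbf i}|c_{\mathbf i}|^2t_{\mathbf i}\Big)^{\theta/2}.$$
The last sum is $\int_{S^M}|F|^2$. ∎

**Lemma C.2 (Independent gradients).** *Let $p\ge1$ be an integer and $M=p^n$. There is a set $\Gamma$ of $nM$ multi-indices with $1\le|\alpha|\le2np$ such that*
$$\Psi(z^1,\dots,z^M):=\det\big[\partial_i\phi_\alpha(z^j)\big]_{(i,j),\ \alpha\in\Gamma}$$
*satisfies $\int_{S^M}|\Psi|\ge e^{-CMp\lambda}$ for all $\lambda\ge1$ and all Borel $S\subset Q$ with $|S|\ge e^{-\lambda}$.*

*Proof.* For $v\in\{1,\dots,p\}^n$, let $l_v$ be the tensor Lagrange polynomial of this grid that equals one at $v$. The polynomial $(z_i-v_i)l_v(z)^2$ has degree at most $2np$. Its gradient is the $i$-th unit vector at $v$ and vanishes at the other grid points. Polynomials of this degree therefore realize arbitrary gradients on the grid. So we can choose $\Gamma$ such that the determinant $\Psi_0$, formed with $z^\alpha$ in place of $\phi_\alpha$, is not identically zero.

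The polynomial $\Psi_0$ has integer coefficients and is homogeneous of degree $k=\sum_{\alpha\in\Gamma}(|\alpha|-1)\le CMp$. Take a monomial $\mathbf z^\beta$ that occurs in it. Integrate $\Psi_0$ against the product of the Chebyshev polynomials $T_{\beta_l}$, under the product arcsine probability measure. Every other monomial of degree $k$ has some exponent below the corresponding $\beta_l$ and contributes zero. The integral is thus $2^{-k}$ times a nonzero integer. Hence $|\Psi_0(\mathbf z)|\ge2^{-k}$ for some $\mathbf z\in Q^M$.

On the polydisc of radius $24d$, the entries defining $\Psi$ are at most $e^{Cp}$ in modulus. Since $\log(nM)\le Cp$, we have $|\Psi|\le E:=e^{CMp}$ there. By (5), the function
$$\chi(t)=E^{-1}t^{-k}\Psi(t\mathbf z)$$
is holomorphic on $|t|\le2e$, with $\chi(0)=\Psi_0(\mathbf z)/E$. By the maximum principle, $|\chi|\le1$.

Apply (7) with $t_0=1$ and $\delta=1/20$. It gives $t\in[\frac12,1]$ with $|\Psi(t\mathbf z)|\ge e^{-CMp}$. Lemma C.1 for $F=\Psi/E$ now gives $\int_{S^M}|F|^2\ge e^{-CMp\lambda}$. Finally, $|\Psi|\ge|F|^2$ on $Q^M$. ∎

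For a Borel set $H\subset Q\times\mathbb R^n$, define
$$Z_H(a)=\{z\in Q:(z,\nabla f_a(z))\in H\}.$$

**Lemma C.3 (Thin sets).** *There is a constant $C_*\ge1$ with the following property. Let $\lambda\ge1$ and $\Lambda\ge C_*\lambda$. If every section $\{v:(z,v)\in H\}$ has measure at most $e^{-\Lambda}$, then*
$$\Pr\big(|Z_H(a)|\ge e^{-\lambda}\big)\le\exp\big(-c\,\Lambda^d/\lambda^{d-1}\big).$$

*Proof.* Take $p,M,\Gamma,\Psi$ as in Lemma C.2. Fix $\mathbf z\in Q^M$ and condition on the coordinates of $a$ outside $\Gamma$. The remaining coordinates have joint density at most $e^{CMp}$. The vector $(\nabla f_a(z^j))_{j\le M}$ is an affine function of them with Jacobian $\Psi(\mathbf z)$. Therefore
$$|\Psi(\mathbf z)|\,\Pr\big(\mathbf z\in Z_H(a)^M\big)\le e^{CMp-M\Lambda}.$$
Integrating over $Q^M$ gives $\mathbb E\int_{Z_H(a)^M}|\Psi|\le e^{CMp-M\Lambda}$. By Lemma C.2 and Markov's inequality, there is a constant $C_4\ge1$ with
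$$\Pr\big(|Z_H(a)|\ge e^{-\lambda}\big)\le\exp\big(-p^n(\Lambda-C_4p\lambda)\big).$$
Take $C_*=2C_4$ and $p=\lfloor\Lambda/(C_*\lambda)\rfloor\ge\Lambda/(2C_*\lambda)$, and recall that $n=d-1$. ∎

## D THE LOWER BOUND

Let $\mathcal A$ be a Borel set of parameters with positive prior probability. Writing $\mathbb B(v,s)$ for an open Euclidean ball, define
$$\kappa_{\mathcal A}(z,v)=\sup_{s>0}\frac{\Pr(\nabla f_a(z)\in\mathbb B(v,s)\mid a\in\mathcal A)}{|\mathbb B(v,s)|},\qquad H(\mathcal A,\lambda)=\{(z,v):\kappa_{\mathcal A}(z,v)>3^ne^\lambda\}.$$
By Fatou's lemma $\kappa_{\mathcal A}$ is lower semicontinuous, so $H(\mathcal A,\lambda)$ is Borel.

The Hardy–Littlewood maximal function of a probability measure on $\mathbb R^n$ exceeds $t$ on a set of measure at most $3^n/t$ (Rudin, 1987, Theorem 7.4). Hence every section of $H(\mathcal A,\lambda)$ has measure at most $e^{-\lambda}$. If $\mathcal A$ is the whole parameter space and $\lambda$ is a large constant, then $H(\mathcal A,\lambda)$ is empty by (6).

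**Lemma D.1 (Uncertainty of the estimator).** *For every fixed $a'$ and every Borel $Z\subset Q$,*
$$\Pr\Big(z^\star\in Z\ \text{ and }\ (z^\star,\nabla f_a(z^\star))\notin H(\mathcal A,\lambda)\ \Big|\ a\in\mathcal A\Big)\le Ce^\lambda|Z|.$$

*Proof.* Put $v(z)=-\nabla g(z)-\nabla f_{a'}(z)$ and $Z'=\{z\in Z:(z,v(z))\notin H(\mathcal A,\lambda)\}$. By Lemma B.1(b), the event in question is $\{z^\star\in Z'\}$.

The map $\nabla f_a-v$ is uniformly Lipschitz on $Q$ and vanishes at $z^\star$. So $\|z^\star-z\|\le s$ implies $\nabla f_a(z)\in\mathbb B(v(z),Cs)$. For $z\in Z'$, the latter event has conditional probability at most $Ce^\lambda s^n$. Thus any cube meeting $Z'$ contains $z^\star$ with conditional probability at most $Ce^\lambda$ times its volume. Cover $Z'$ by countably many such cubes, with total volume arbitrarily close to $|Z'|$. ∎

**Proof of the lower bound in Theorem 4.1.** Consider an $\varepsilon$-accurate protocol with $r$ exchanges and at most $B$ bits, where $B\ge1$. Draw $a,a'$ independently from the prior and run the protocol on the data of Lemma B.1. By averaging, fix the coins so that node 2 succeeds with probability at least $2/3$. It suffices to show
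$$L\le CB^{1-\vartheta^r}.\tag{9}$$

*Transcripts.* Let $\pi_j$ be the transcript of the first $j$ exchanges. It has at most $2^B$ values, and we ignore those of probability zero. The parameters producing a transcript $\pi$ form a rectangle $\mathcal A(\pi)\times\mathcal A'(\pi)$. Here $\mathcal A(\pi)$ is the set of $a$ for which node 1 sends its messages in $\pi$ when it receives those of node 2, and $\mathcal A'(\pi)$ is defined symmetrically. We use two consequences, together with their symmetric versions.

- Given $(a',\pi_j)$, the law of $a$ is the prior conditioned on $\mathcal A(\pi_j)$.
- The set $\mathcal A'(\pi_j)$ does not depend on node 1's $j$-th message. It is therefore determined by $(a',\pi_{j-1})$.

*A bound for any number of exchanges.* For fixed $a'$, node 2 has at most $2^B$ possible outputs. Apply Lemma B.1(c), and Lemma D.1 with $\mathcal A$ the whole space. They give $2/3\le C2^B\varepsilon^n$, so
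$$L\le CB.\tag{10}$$
This proves (9) when $B^{\vartheta^r/d}\le2C_*$. Assume from now on that $B^{\vartheta^r/d}>2C_*$.

*Levels.* For a large constant $\lambda_0$, set $\lambda_j=\lambda_0B^{1-\vartheta^j}$. For $1\le j\le r$,
$$\frac{\lambda_j}{\lambda_{j-1}}=B^{\vartheta^{j-1}/d}>2C_*,\qquad\frac{\lambda_j^d}{\lambda_{j-1}^{d-1}}=\lambda_0B.\tag{11}$$
In particular $\lambda_j\ge2^j\lambda_0$ and $2^r\le B$. Define the exposure events
$$E_j=\{(z^\star,\nabla f_a(z^\star))\in H(\mathcal A(\pi_j),\lambda_j)\},\qquad E_j'=\{(z^\star,\nabla f_{a'}(z^\star))\in H(\mathcal A'(\pi_j),\lambda_j)\}.$$
Let $\beta_j=\max\{\Pr(E_j),\Pr(E'_j)\}$. For large $\lambda_0$ we have $\beta_0=0$.

*Induction.* Let $Z_j=Z_{H(\mathcal A'(\pi_j),\lambda_j)}(a')$, so that $E_j'=\{z^\star\in Z_j\}$. For each possible value of $\pi_j$, apply Lemma C.3 under the unconditioned prior, with $\Lambda=\lambda_j$ and $\lambda=2\lambda_{j-1}$. By (11) and a union bound,
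$$\Pr\big(|Z_j|\ge e^{-2\lambda_{j-1}}\big)\le2^Be^{-c\lambda_0B}.$$

Next condition on $(a',\pi_{j-1})$. This fixes $Z_j$ and leaves $a$ distributed as the prior conditioned on $\mathcal A(\pi_{j-1})$. If $|Z_j|<e^{-2\lambda_{j-1}}$, Lemma D.1 bounds the conditional probability of $E_j'\setminus E_{j-1}$ by $Ce^{-\lambda_{j-1}}$. The same argument applies with the nodes interchanged. Hence
$$\beta_j\le\beta_{j-1}+2^Be^{-c\lambda_0B}+Ce^{-\lambda_{j-1}},$$
where $c$ and $C$ do not depend on $\lambda_0$. Summing, and using $r\le B$, gives
$$\beta_r\le B2^Be^{-c\lambda_0B}+C\sum_{j\ge0}e^{-2^j\lambda_0}\le\frac13$$
for a large enough $\lambda_0$ that is independent of $B$ and $r$.

*Output.* The output of node 2 is determined by $(a',\pi_r)$. By Lemmas B.1(c) and D.1, it is accurate with probability at most $\Pr(E_r)+Ce^{\lambda_r}\varepsilon^n$. Therefore $1/3\le Ce^{\lambda_r}\varepsilon^n$, which gives (9). ∎

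## E GENERAL NETWORKS

**Proof of Theorem 4.2.** (a) Run the $r$ stages of Appendix A. If each node announces $B_j$ bits in stage $j$, flooding delivers all announcements in $D\lceil mB_j/b\rceil$ rounds. Both claims follow from $\sum_jB_j\le CL^{\gamma_r}$.

(b) Put all the data at two nodes $v,w$ at distance $D$. Suppose a party knows the coins, the data of $v$, and every message sent by $w$ through round $t$. It can compute the state of every node other than $w$ after round $t$. By induction on $k\ge1$, it can compute the state after round $t+k-1$ of every node at distance at least $k$ from $w$. It therefore knows the state of $v$ after round $t+D-1$, and the messages sent by $v$ through round $t+D$. The same holds with $v$ and $w$ interchanged.

Two parties can thus simulate a $T$-round protocol. In exchange $j$, they send each other the messages emitted by $v$ and $w$ in rounds $(j-1)D+1,\dots,jD$. After $r=\lfloor T/D\rfloor$ exchanges each knows the output of its own node, because $T\le rD+D-1$. The simulation uses at most $2mbT$ bits.

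If $T<D$, it uses no communication, which contradicts (10) for small $\varepsilon$. Otherwise Theorem 4.1 gives $2mbT\ge cL^{\gamma_r}$. ∎

**Proof of Corollary 4.3.** Let $b=\Theta(L)$ and $r=\lceil\log\log L/\log(1/\vartheta)\rceil$. Then $\gamma_r-1\le d\vartheta^r\le d/\log L$, so $L^{\gamma_r}\le e^dL$. Theorem 4.2(a) gives $\mathsf T\le rD+O(1)$.

Now let $r'=\lfloor\mathsf T/D\rfloor$. Since $\gamma_{r'}-1\ge\vartheta^{r'}$, part (b) gives $L^{\vartheta^{r'}}\le C\mathsf T\le C\log\log L$. Taking logarithms twice,
$$r'\log(1/\vartheta)\ge\log\log L-\log\log(C\log\log L)=(1-o(1))\log\log L.$$
This proves the first claim.

For the second, $\gamma>\gamma_r$ and part (a) give $\mathsf T\le rD$. When $r=1$, part (b) gives equality. When $r\ge2$, the inequality $\mathsf T<rD$ would imply $brD\ge cL^{\gamma_{r-1}}$. This fails for small $\varepsilon$, because $\gamma<\gamma_{r-1}$. ∎

## F THE EXAMPLE FOR D-MM

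**Proof of Proposition 4.4.** The iterates stay diagonal. Write $\Sigma_i^k=\operatorname{diag}(e^{s_i},e^{-s_i})$. Up to a common factor,
$$H_1=\operatorname{diag}(e^{s_1},0),\qquad H_2=\frac{2\operatorname{diag}(1,3)}{e^{-s_2}+3e^{s_2}}.$$
Put
$$\zeta=s_1+\log\frac{e^{-s_2}+3e^{s_2}}4,\qquad\xi=\log\frac{1+\rho^{q_k}}{1-\rho^{q_k}}\ge2\rho^{q_k}.$$
The next iterates satisfy
$$e^{2s_1'}=\tfrac13+\tfrac23e^{\zeta+\xi},\qquad e^{2s_2'}=\tfrac13+\tfrac23e^{\zeta-\xi}.$$

The weighted AM–GM inequality gives $\zeta\ge s_1+s_2/2$, $s_1'\ge(\zeta+\xi)/3$ and $s_2'\ge(\zeta-\xi)/3$. Hence $Y_k=s_1+s_2/2$ obeys
$$Y_{k+1}\ge\tfrac12Y_k+\tfrac13\rho^{q_k},\qquad Y_0=1.$$
Since $d_{\rm H}(\Sigma_i^k,I)=2|s_i|$, accuracy at iteration $K$ implies
$$\varepsilon\ge Y_K\ge2^{-K}+\frac13\sum_{i=0}^{K-1}2^{-i}\rho^{\,q_{K-1-i}}.$$
Thus $K\ge\log_2(1/\varepsilon)$, and $q_{K-1-i}\log(1/\rho)\ge\log(1/(3\varepsilon))-i\log2$ for each $i<K$. Sum over the integers $0\le i\le\log_2(1/(3\varepsilon))$. The summand decreases in $i$, so the sum is at least the corresponding integral, $\log^2(1/(3\varepsilon))/(2\log2)$. ∎
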